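# Accuracy versus Conditioning in Extrapolated Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that Tikhonov's equation with parameter $\beta$ can be solved with relative error $\varepsilon(\beta)$, where $\varepsilon$ is any function bounded away from zero. We ask how accurately a least squares problem in Hilbert space can be solved from $r$ rounds of such solves, by an arbitrary method having no other access to the operator. When the nonzero spectrum of $T^*T$ lies in a given interval away from zero, the minimax error is between $(\Gamma/2)^r$ and $(9\Gamma/2)^r$, where $\Gamma$ is the value of a scalar extremal problem for bounded analytic functions. The upper bound comes from repeated linear extrapolation. For bounded operators with arbitrary range, under a Hölder source condition and with constant accuracy $\varepsilon$ available for $\beta\ge\alpha$, we find the exact asymptotic error as $\varepsilon\to0$ with $r$ fixed.

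## 1. Introduction

Consider a bounded linear operator $T:H_1\to H_2$ between real Hilbert spaces and a vector $b$ in the domain of its generalized inverse $T^\dagger$. Write $u=T^\dagger b$, and let $A$ be the restriction of $T^*T$ to $\mathscr H=N(T)^\perp$. The Tikhonov approximations to $u$ are

$$u(\beta)=(T^*T+\beta I)^{-1}T^*b=g_\beta(A)u,\qquad g_\beta(\lambda)=\frac{\lambda}{\lambda+\beta}.$$

A small $\beta$ brings $u(\beta)$ close to $u$ but makes it hard to compute. Groetsch and King [6] proposed to compute $u(\beta)$ for several moderate values of $\beta$ and to apply Richardson extrapolation. How much can such a device gain? With exact solves there is no limit, since the values of $u(\beta)$ on any interval determine $u$. The answer must therefore involve the accuracy of the solver, which we model as follows.

A *profile* is a nonempty set $F\subset(0,\infty)$ of available parameters together with a function $\varepsilon:F\to(0,\infty)$ such that $\varepsilon_0=\inf\varepsilon>0$. In a *call* one chooses $\beta\in F$, $x\in H_1$, and one of the equations

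$$(T^*T+\beta I)y=T^*(b-Tx),\qquad (T^*T+\beta I)y=x. \tag{1.1}$$

The solver may return any $\tilde y$ with

$$\|\tilde y-y\|\le\varepsilon(\beta)\|y\|. \tag{1.2}$$

The first equation has the solution $g_\beta(A)(u-x)$ for $x\in\mathscr H$. This is $u(\beta)$ when $x=0$.

An *$r$-round method* makes its calls in $r$ batches and then returns a vector $\hat u$. Each batch, and the output, may depend in any measurable way on earlier answers and on a random seed. The answers are the method's only information about the particular $T$ and $b$. Its number of calls is bounded, but the bound is arbitrary.

The error is the distance from $\hat u$ to the set $u+N(T)$ of least squares solutions. Let $E_r$ be the infimum, over $r$-round methods, of the worst expected error. The worst case is taken over all solvers obeying (1.2) and all problems in $H_1=H_2=\ell^2$ with

$$\sigma(A)\subset[m,M],\qquad u=A^\nu v,\quad\|v\|\le1. \tag{1.3}$$

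We treat closed range ($m>0$, $\nu=0$) and arbitrary range ($m=0$, $\nu>0$). Our lower bounds use only invertible operators. Our upper bounds hold in any Hilbert space, and for a single extrapolation they bound $\|\hat u-u\|$ itself.

For $m>0$, let $\Omega$ be the complement of $[m,M]$ in the Riemann sphere, and put

$$\Gamma(\varepsilon)=\sup\{|f(0)|:\ f\text{ analytic in }\Omega,\ |f|\le1,\ |f(-\beta)|\le\varepsilon(\beta)\text{ for }\beta\in F\}. \tag{1.4}$$

Our main result, Theorem 2.1, is that in the closed range case

$$\left(\tfrac12\Gamma(\varepsilon)\right)^r\le E_r\le\left(\tfrac92\Gamma(\varepsilon)\right)^r \tag{1.5}$$

for every profile and every $r$. The upper bound is approached by repeating one formula $\sum a_i\tilde y_i$ with fixed parameters and weights. Thus no method improves on optimal extrapolation by more than a factor of nine per round. For the case of $\Gamma$ near one, Theorem 2.2 gives an accelerated iteration, assuming $M\ge2m$ and $F\subset[m,\infty)$. Section 4 extends (1.5) to unbounded operators.

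The requirement of moderate conditioning corresponds to the *threshold profile*, in which $F=[\alpha,\infty)$ and $\varepsilon<1$ is constant. If $M+\alpha\ge2(m+\alpha)$, then $E_1$ is of exact order $\varepsilon^{\omega}$, where $\omega$ is an explicit harmonic measure (Corollary 2.1). For arbitrary range, Theorem 3.1 gives

$$E_r\sim C\left(\frac{\alpha}{r^2\log^2(1/\varepsilon)}\right)^{\nu}\qquad(\varepsilon\to0,\ r\text{ fixed})$$

and identifies $C$. So optimal extrapolation reduces the effective regularization parameter by a factor of order $\log^2(1/\varepsilon)$. Richardson's weights gain at most a factor of order $\log(1/\varepsilon)$, whatever the parameters (Section 5).

Work since [6] has dealt with iterated regularization [8], extrapolation of noisy data [7], rational extrapolation [1], and weights that minimize the residual [11]. Closest to our question are Hegde, Cockayne and Oates [9], who balance upper bounds on the truncation and solver errors of Richardson's formula. Accelerated iterations with inexact inner solves are analyzed in [4, 5]. These papers concern particular methods. Lower bounds for all methods are known when the information consists of exact products with the operator [2, 12] or exact proximal steps [16]. I know of no earlier matching bounds under (1.2).

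Problem (1.4) is a weighted form of the Milloux problem studied by Heins [10]. Osipenko [13] connected that problem with the extrapolation of scalar bounded analytic functions from inexact values. His setting differs from ours, since $u(-z)$ is unbounded in $\Omega$ and later rounds give information not contained in this function. Other borrowed tools are credited where they are used.

## 2. Operators with Closed Range

The notation of this section, and Lemmas 2.1, 2.3 and 2.4, apply whenever $0\le m<M<\infty$. For a scalar function, $\|\phi\|$ is the maximum modulus on $[m,M]$.

The function

$$w=w(z)=\sqrt{(m-z)/(M-z)}$$

maps $\Omega$ conformally onto $\operatorname{Re}w>0$. By a *Blaschke product* we mean a finite product $B=\pm\prod(w_i-w)/(w_i+w)$, where the $w_i$ lie in this half-plane and the nonreal ones occur in conjugate pairs. Replacing $w$ by $-w$ turns $B$ into $1/B$. Hence

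$$Z=\tfrac12(B+1/B)$$

is a real rational function of $z$. Its poles are the zeros of $B$, and $\|Z\|\le1$.

Let $\mathcal R(B)$ be the finite-dimensional space of real rational functions $\phi$, without poles on $[m,M]$, for which $\phi B$ is analytic in $\Omega$. The maximum principle gives

$$|\phi(z)B(z)|\le\|\phi\|,\qquad\phi\in\mathcal R(B),\ z\in\Omega. \tag{2.1}$$

For a finite set $S=\{\beta_i\}$ of positive numbers, $B_S$ and $Z_S$ denote the functions obtained with the plus sign and $w_i=w(-\beta_i)$.

All the methods we construct are linear and use only the first equation in (1.1). Projecting a run of such a method onto $\mathscr H$ gives another run obeying (1.2). In proving upper bounds we may therefore assume that all vectors lie in $\mathscr H$.

We begin with the lower bound. The idea is that the solver can answer every call with a function from the single space $\mathcal R(B)$. The proof combines the skeleton approximation of the resolvent (see [3]), an extremal spectral measure as in [12], and a random rotation as in [16].

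**Lemma 2.1.** *Let $B$ be a Blaschke product with $B(0)\ne0$. Suppose that $|B(-\beta)|\le\theta\varepsilon(\beta)/2$ on $F$ for some $\theta<1$. Then, in either of the two cases of (1.3),*

$$E_r\ge\Delta:=\min\{\|\lambda^\nu\phi\|:\ \phi\in\mathcal R(B^r),\ \phi(0)=1\}.$$

*Proof.* For $\beta\in F$ put

$$\psi_\beta(\lambda)=\frac1{\lambda+\beta}\left(1-\frac{Z(\lambda)}{Z(-\beta)}\right),$$

with $1/Z(-\beta)=0$ at a pole. Both $\psi_\beta$ and $\lambda\psi_\beta$ belong to $\mathcal R(B)$. Since $B(-\beta)$ is real,

$$\|(\lambda+\beta)\psi_\beta-1\|\le1/|Z(-\beta)|\le\min\{1,\theta\varepsilon(\beta)\}. \tag{2.2}$$

By duality for best approximation from a finite-dimensional subspace [15], there is a finitely supported signed measure of total variation one on $[m,M]$ against which every competitor $\lambda^\nu\phi$ has integral $\Delta$. Let $\mu$ be its absolute value, with any atom at zero removed. Schwarz's inequality gives $\|\lambda^\nu\phi\|_{L^2(\mu)}\ge\Delta$ for every competitor. Put

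$$X=L^2(\mu),\qquad n=\dim X,\qquad X_j=\{\lambda^\nu\phi:\ \phi\in\mathcal R(B^j),\ \phi(0)=0\}\subset X.$$

Then $X_0=\{0\}$, $\mathcal R(B)X_{j-1}\subset X_j$, and $\operatorname{dist}(\lambda^\nu,X_j)\ge\Delta>0$ for $j\le r$.

Fix a method making at most $N$ calls. Let $J:X\to\mathbb R^D\subset\ell^2$ be a uniformly distributed linear isometry, with $D$ large. Define

$$A=J\lambda J^*+M(I-JJ^*),\qquad T=A^{1/2},\qquad u=J(\lambda^\nu),\qquad b=Tu,$$

where $\lambda$ in the first formula acts by multiplication. This problem satisfies (1.3), and $\sigma(A)\subset[m_0,M]$ with $m_0=\min\operatorname{supp}\mu>0$. Let $P_j$ and $\Pi_j$ be the orthogonal projections onto $JX_j$ and $J(X\ominus X_j)$. Write

$$[\phi]_j=\phi(A)P_{j-1}+\phi(M)(I-P_{j-1}).$$

Consider an *ideal run*, in which the two kinds of call in round $j$ are answered by

$$A\psi_\beta(A)u-[\lambda\psi_\beta]_jx\qquad\text{and}\qquad[\psi_\beta]_jx,$$

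whether or not (1.2) holds. Given $\beta$ and $x$, these answers are determined by the restriction of $J$ to $X_j$. Count the output as a point submitted in round $r+1$. By induction, each point $x$ submitted in round $j$ depends only on the seed and the restriction of $J$ to $X_{j-1}$.

Conditionally on these data, $J(X\ominus X_{j-1})$ is a uniformly distributed subspace of $\mathbb R^D\ominus JX_{j-1}$. The conditional mean of $\|\Pi_{j-1}x\|^2$ is therefore at most $n\|x\|^2/(D-n)$. By Markov's inequality, with probability at least $1-(N+1)n/(\delta^2(D-n))$ all submitted points satisfy

$$\|\Pi_{j-1}x\|\le\delta\|x\|. \tag{2.3}$$

On this event $\|x-u\|\ge\|\Pi_{j-1}(x-u)\|\ge\Delta-\delta\|x\|$, and so

$$\|x-u\|\ge\frac{\Delta-\delta\|u\|}{1+\delta}. \tag{2.4}$$

For small $\delta$ it follows that $\|x\|\le C\|x-u\|$. Here and below, $C$ is independent of $\beta$, $\delta$, $D$ and $J$.

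We next check (1.2) on the same event. We have

$$\phi(A)x-[\phi]_jx=(\phi(A)-\phi(M)I)\Pi_{j-1}x,$$

and $|\psi_\beta|\le2/(m_0+\beta)$ on $[m_0,M]$. Thus the ideal answers differ from $A\psi_\beta(A)(u-x)$ and $\psi_\beta(A)x$ by at most $C\delta\|x\|/(m_0+\beta)$. The exact solutions $y$ have norms at least $m_0\|x-u\|/(M+\beta)$ and $\|x\|/(M+\beta)$, respectively. Together with (2.2), this bounds the error of each ideal answer by $(\theta\varepsilon(\beta)+C\delta)\|y\|$. Since $\varepsilon_0>0$, condition (1.2) holds when $\delta$ is small.

Let the actual solver return the ideal answer when it satisfies (1.2), and the exact answer otherwise. On the event (2.3), the actual and ideal runs coincide and the output satisfies (2.4). Average over $J$, let $D\to\infty$, and then let $\delta\to0$. ∎

If all submitted points, including the output, lie in the span of earlier answers, then (2.3) holds with $\delta=0$. In that case the bound persists even when the coefficients are chosen with full knowledge of $T$ and $b$. In particular it applies to the aggregation method of [11].

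**Lemma 2.2.** *Let $m>0$. For $\phi\in C[m,M]$ put*

$$\Phi(\phi)=\inf\Big\{\Big\|\phi-\sum a_ig_{\beta_i}\Big\|+\sum|a_i|\,\varepsilon(\beta_i)\,g_{\beta_i}(M)\Big\},$$

*the infimum being over finite sums with $a_i\in\mathbb R$ and $\beta_i\in F$. Then $\Phi(1)\le\frac92\Gamma(\varepsilon)$.*

*Proof.* The functional $\Phi$ is a seminorm dominated by the maximum norm. The Hahn–Banach theorem gives a signed measure $\mu=\mu_+-\mu_-$ of total variation at most one such that

$$\int d\mu=\Phi(1),\qquad\Big|\int g_\beta\,d\mu\Big|\le\varepsilon(\beta)g_\beta(M)\quad(\beta\in F). \tag{2.5}$$

Let $w_0=w(0)$. For $\lambda=(1-t)m+tM$, $0\le t\le1$, define

$$G_\lambda(z)=\frac{\lambda}{\lambda-z}\cdot\frac{M-z}{M}\cdot\frac{w}{w_0}=\frac{\lambda}{Mw_0}\cdot\frac1{(1-t)w+t/w}.$$

This function has positive real part in $\Omega$, and $G_\lambda(0)=1$. Put $G_\pm=\int G_\lambda\,d\mu_\pm(\lambda)$ and

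$$f=\frac{w_0}{w_0+w}\left(\frac1{1+G_-}-\frac1{1+G_+}\right)=\frac{w_0}{w_0+w}\cdot\frac{G_+-G_-}{(1+G_+)(1+G_-)}.$$

Both fractions in the parentheses lie in the closed disc with diameter $[0,1]$, so $|f|\le1$. At $z=-\beta$, (2.5) gives $|G_+-G_-|\le\varepsilon(\beta)w/w_0$, so $|f(-\beta)|\le\varepsilon(\beta)$. Finally, $G_+(0)+G_-(0)\le1$ implies $(1+G_+(0))(1+G_-(0))\le9/4$. Hence $\Gamma(\varepsilon)\ge f(0)\ge\frac29\Phi(1)$. ∎

**Theorem 2.1.** *Let $0<m<M<\infty$ and $\nu=0$. For every profile and every $r\ge1$,*

$$\left(\tfrac12\Gamma(\varepsilon)\right)^r\le\Gamma(\varepsilon/2)^r\le E_r\le\left(\tfrac92\Gamma(\varepsilon)\right)^r.$$

*Proof.* Let $\tilde y_i$ be the answer to the call $(\beta_i,x)$. The step $x\mapsto x+\sum a_i\tilde y_i$ multiplies $\|u-x\|$ by at most the expression minimized in $\Phi(1)$. Repeating the step $r$ times from $x=0$ and applying Lemma 2.2 proves the last inequality. The first follows by halving the functions in (1.4).

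For the middle inequality, let $f$ compete in $\Gamma(\varepsilon/2)$, normalized so that $f(0)>0$. After averaging $f(z)$ with $\overline{f(\bar z)}$, we may assume that $f$ is real on the real axis. Fix $0<\theta<1$.

By Carathéodory's theorem, $\theta^2f$ is a locally uniform limit in $\Omega$ of Blaschke products $B_n$. These can be taken real, as our definition requires. Indeed, in the disc variable $\xi=(1-w)/(1+w)$ one first approximates by a real polynomial $p$ with $|p|<1$ on the closed disc. One then uses $(p(\xi)+\xi^n)/(1+\xi^np(1/\xi))$ with $n$ large.

The set $[-\infty,0]$ is compact in $\Omega$ and $\varepsilon_0>0$, so $B_n$ satisfies the hypothesis of Lemma 2.1 for large $n$. That lemma and (2.1) give $E_r\ge|B_n(0)|^r$. Let $n\to\infty$ and $\theta\to1$, and take the supremum over $f$. ∎

When $\Gamma$ is near one, the factor $9/2$ makes the upper bound useless. We now replace it by a logarithmic change in the profile and a small loss in the exponent. The parameters will be weighted Fekete points (compare [14]) whose number is left free.

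**Lemma 2.3.** *Suppose that $M\ge2m$, that $\varepsilon_0\le1$, and that $\alpha=\inf F$ is positive and at least $m$. Put*

$$L=\log\frac1{\varepsilon_0},\qquad\kappa=\frac{M+\alpha}{m+\alpha},\qquad K=(1+L)(1+\log\kappa).$$

*For each $\Lambda\ge4$ there is a set $S\subset F$ of at most $K$ points with the following properties.*

(i) *$|B_S(-\beta)|\le\Lambda\varepsilon(\beta)$ for $\beta\in F$.*

(ii) *$\varepsilon(\beta)\le4/\Lambda$ for $\beta\in S$.*

(iii) *Suppose $S$ is nonempty, with least element $\beta_1$, and let $d=g_{\beta_1}/g_{\beta_1}(M)$. If $\phi\in\mathcal R(B_S)$ and $\|\phi\|\le1$, then a fixed linear combination of the answers to the calls $(\beta,x)$, $\beta\in S$, approximates $(\phi(0)I-\phi(A))(u-x)$ with error at most $64K\Lambda^{-1}\|d(A)(u-x)\|$.*

*Proof.* For finite $S=\{\beta_i\}\subset F$ let

$$V(S)=\prod_{i<j}\left|\frac{w_i-w_j}{w_i+w_j}\right|\ \prod_i\frac2{\Lambda\varepsilon(\beta_i)},\qquad V(\emptyset)=1.$$

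The $w_i$ lie in $[\kappa^{-1/2},1]$, so the factors of the first product are at most a constant less than one. Their number is quadratic in $|S|$, and hence $V$ is bounded. Choose $S$ with $V(S)\ge\frac12\sup V$.

Comparison with $S\cup\{\beta\}$ gives (i). Comparison with $S\setminus\{\beta_i\}$ gives

$$|B_{S\setminus\{\beta_i\}}(-\beta_i)|\ge\Lambda\varepsilon(\beta_i)/4, \tag{2.6}$$

which implies (ii). If $n$ of the $w_i$ lie in an interval $[t,2t]$, then (2.6) gives $3^{1-n}\ge\varepsilon_0$, so $n\le1+L$. At most $1+\log\kappa$ such intervals are needed to cover $[\kappa^{-1/2},1]$. Hence $|S|\le K$.

For (iii), write $\phi(0)-\phi=\sum c_ig_{\beta_i}$. The residue of $\phi$ at $-\beta_i$ is $c_i\beta_i$, so (2.1) yields

$$|c_i|\beta_i\le\frac1{|B_S'(-\beta_i)|}=\frac{4(m+\beta_i)(M+\beta_i)}{(M-m)\,|B_{S\setminus\{\beta_i\}}(-\beta_i)|}.$$

By (2.6),

$$|c_i|\varepsilon(\beta_i)g_{\beta_i}(M)\le\frac{16}\Lambda\cdot\frac M{M-m}\cdot\frac{m+\beta_i}{\beta_i}\le\frac{64}\Lambda.$$

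Since $0\le g_{\beta_i}\le g_{\beta_i}(M)\,d$ on $[m,M]$, the combination $\sum c_i\tilde y_i$ has the stated accuracy. ∎

**Theorem 2.2.** *Let $M\ge2m>0$, $\nu=0$, $F\subset[m,\infty)$ and $\varepsilon_0\le1$. Given $0<\delta<1$, define $\ell$ by $\sinh\ell=2\sqrt{M/(\delta m)}$ and put $\Lambda=400K\ell/\delta$. There is a linear iteration, making at most $K$ calls per round, whose error after $r$ rounds is at most*

$$\frac{6\ell M}{\delta m}\,\Gamma(\Lambda\varepsilon)^{(1-\delta)r}\,\|u\|.$$

*Proof.* Take $S$ from Lemma 2.3. By (i), $B_S(0)\le\Gamma(\Lambda\varepsilon)$. If $S$ is empty, then $\Gamma(\Lambda\varepsilon)=1$ and the output $0$ suffices. Otherwise put

$$Y=(1-\delta)Z_S+\delta(1-d)\in\mathcal R(B_S).$$

On $[m,M]$ we have $m/M\le d\le1$ and $|Y|\le1-\delta d$. Define $\rho\in(0,1)$ by $\rho+1/\rho=2Y(0)$. Since $Z_S(0)=\cosh\log B_S(0)$, convexity of $\cosh$ gives

$$\rho\le B_S(0)^{1-\delta}\le\Gamma(\Lambda\varepsilon)^{1-\delta}. \tag{2.7}$$

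We use a two-step iteration with a memory term that damps the solver errors. Put $\gamma=\delta/(2\ell)$, $a=\tanh(\ell/2)$ and

$$\chi(\xi)=\log\frac{1-a\xi}{1+a\xi}=\sum_{j\ge1}\chi_j\xi^j,\qquad\text{so that}\quad\sum|\chi_j|=\ell.$$

The calls at $x_n$ give approximations $p_n$ to $(Y(0)I-Y(A))(u-x_n)$ and $q_n$ to $d(A)(u-x_n)$. Starting from $x_{-1}=x_0=0$, set

$$x_{n+1}=(1+\rho^2)x_n-\rho^2x_{n-1}+2\rho p_n+2\gamma\sum_{j=1}^n\chi_j\rho^{j+1}q_{n-j}.$$

The scaled errors $e_n=\rho^{-n}(u-x_n)$ satisfy

$$e_{n+1}=2Y(A)e_n-e_{n-1}-2\gamma\sum_{j=1}^n\chi_jd(A)e_{n-j}+2\eta_n, \tag{2.8}$$

where $\eta_n$ collects the solver errors. Let $D_r^2=\sum_{n=0}^r\|d(A)e_n\|^2$. Properties (ii) and (iii) and Young's convolution inequality give

$$\Big(\sum_{n<r}\|\eta_n\|^2\Big)^{1/2}\le\frac{64K+4\gamma\ell}\Lambda D_r\le\frac{66K}\Lambda D_r. \tag{2.9}$$

We finish with a small gain argument [17]. The symbol of (2.8) is

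$$\Psi(\xi,\lambda)=2\xi\left[\tfrac12(\xi+1/\xi)-Y(\lambda)+\gamma d(\lambda)\chi(\xi)\right],\qquad\Psi(0,\lambda)=1.$$

For $|\xi|\le1$ and $\lambda\in[m,M]$ we have $|Y-\gamma d\chi|\le1-\delta d/2$. So the bracket has no real zero in the disc. At a nonreal point of the open disc, the imaginary parts of $\xi+1/\xi$ and $\chi$ are nonzero and have the same sign, so there is no zero there either.

Now let $\xi=e^{it}$. If $|\cos t|\ge1-\delta d/4$, the bracket has modulus at least $\delta d/4=\gamma\ell d/2$, and $\ell>3/2$. Otherwise $\sin^2t\ge\delta m/(4M)$, and

$$|\operatorname{Im}\chi|=\arctan(|\sin t|\sinh\ell)\ge\pi/4.$$

In both cases $|\Psi|\ge\frac32\gamma d$. Consequently $d(A)\Psi(\xi,A)^{-1}$ is analytic on the closed disc and has norm at most $2/(3\gamma)$ there.

Replace $\eta_n$ by zero for $n\ge r$, which does not change $e_0,\dots,e_r$. Then (2.8) reads

$$\Psi(\xi,A)\sum_{n\ge0}e_n\xi^n=(1-\rho\xi)u+2\xi\sum_{n<r}\eta_n\xi^n.$$

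Parseval's identity and (2.9) give

$$D_r\le\frac2{3\gamma}\Big(2\|u\|+\frac{132K}\Lambda D_r\Big)\le\frac{4}{3\gamma}\|u\|+\frac12D_r.$$

Hence $\|e_r\|\le(M/m)D_r\le6\ell M\|u\|/(\delta m)$, and (2.7) completes the proof. ∎

We now evaluate these bounds for the threshold profile. Let $\omega(z)$ be the harmonic measure of $[-\infty,-\alpha]$ in $\Omega\setminus[-\infty,-\alpha]$, and put $Q(t)=(t+\alpha)(m-t)(M-t)$.

A constant multiple $\zeta(z)$ of $\int_m^zQ^{-1/2}dt$ maps the lower half-plane onto a rectangle, taking $m,-\alpha,\infty,M$ to $0,h,h+i\pi,i\pi$. Here

$$h=\pi\,\mathbf K(\kappa^{-1/2})\big/\mathbf K\big((1-1/\kappa)^{1/2}\big),$$

with $\mathbf K$ the complete elliptic integral. In particular $h\le\pi$ when $\kappa\ge2$. We have $\omega=\operatorname{Re}\zeta/h$, so that

$$\omega(x)=\int_x^m\frac{dt}{\sqrt{Q(t)}}\Big/\int_{-\alpha}^m\frac{dt}{\sqrt{Q(t)}},\qquad-\alpha<x<m. \tag{2.10}$$

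The points in the next lemma are Zolotarev's.

**Lemma 2.4.** *For each integer $k\ge1$ there is a set $S\subset(\alpha,\infty)$ of $k$ points such that*

$$|B_S(-\beta)|\le\frac1{\sinh kh}\quad(\beta\ge\alpha),\qquad B_S(x)\ge e^{-kh\omega(x)}\quad(-\alpha<x<m).$$

*Proof.* The function $C_k=\cosh(k(h-\zeta))$ is real on the real axis outside $[m,M]$, and so extends analytically to $\Omega$. On $[-\infty,-\alpha]$ it equals $\cos(k\operatorname{Im}\zeta)$. It has $k$ simple zeros there and no others. Let these zeros form the set $-S$.

On $[m,M]$ the boundary values of $|C_k|$ lie between $\sinh kh$ and $\cosh kh$. The zero-free function $C_k/B_S$ therefore obeys the same bounds throughout $\Omega$. The first assertion follows. So does the second, since $\cosh(kh(1-\omega))\ge e^{-kh\omega}\cosh kh$. ∎

**Corollary 2.1.** *For the threshold profile with $m>0$, $\nu=0$ and $\kappa\ge2$, write $\omega=\omega(0)$. Then*

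$$(\varepsilon/100)^{r\omega}\le E_r\le\left(\tfrac92\varepsilon^\omega\right)^r.$$

*If also $\alpha\ge m$, then, with an absolute constant $C$,*

$$\limsup_{r\to\infty}E_r^{1/r}\le\big(C(1+L)^3\log^2(M/m)\,\varepsilon\big)^{\omega}.$$

*Proof.* The two-constants theorem gives $\Gamma(t)\le t^\omega$ for every constant $t>0$. The upper bounds now follow from Theorem 2.1 and from Theorem 2.2 with $\delta=1/(1+L)$.

For the lower bound, take the least $k$ with $\sinh kh\ge2/\varepsilon$. Then $e^{kh}\le(2+\sqrt5)e^\pi/\varepsilon<100/\varepsilon$, and Lemma 2.4 gives $\Gamma(\varepsilon/2)\ge(\varepsilon/100)^\omega$. ∎

Under these hypotheses the best convergence factor per round is thus $\varepsilon^{(1+o(1))\omega}$ as $\varepsilon\to0$. This holds uniformly as long as $\log\log(M/m)=o(L)$.

When $m/\alpha$ and $\alpha/M$ also tend to zero, (2.10) gives $\omega\sim(2/\pi)\sqrt{m/\alpha}$. Chebyshev acceleration with exact solves at the single parameter $\alpha$ has the factor $B_{\{\alpha\}}(0)=\exp(-(2+o(1))\sqrt{m/\alpha})$. Extrapolation therefore divides the asymptotic number of rounds by $L/\pi$, and no method does better. The saving is in rounds, not in the total number of calls.

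## 3. Operators with Arbitrary Range

In this section $m=0$, $\nu>0$, and the profile is the threshold profile. The hypotheses of Theorems 3.2 and 3.3 in [6] correspond to $\nu=k-\frac12$ and $\nu=k$. By (2.10),

$$\omega(x)\sim\tau_0\sqrt{-x}\quad(x\uparrow0),\qquad\frac1{\tau_0}=\sqrt\alpha\int_0^{\pi/2}\Big(1+\frac\alpha M\sin^2t\Big)^{-1/2}dt. \tag{3.1}$$

For a finite set $S\subset[\alpha,\infty)$ put $\tau(S)=2M^{-1/2}\sum1/w_i$. Each point contributes a bounded amount to $\tau(S)$. Uniformly in $S$,

$$-\log B_S(z)=2\sum\operatorname{artanh}\frac w{w_i}=\tau(S)\sqrt{-z}\,(1+O(|z|))\qquad(z\to0). \tag{3.2}$$

On $[0,M]$ we have $Z_S=\cos\Theta_S$, where

$$\Theta_S(\lambda)=2\sum\arctan\frac{|w(\lambda)|}{w_i}=\tau(S)\sqrt\lambda\,(1+O(\lambda))\qquad(\lambda\to0). \tag{3.3}$$

Define

$$c_\nu=\inf_\varphi\ \sup_{s\ge0}s^{2\nu}|\varphi(s)|,$$

where $\varphi$ runs over the even entire functions of exponential type at most one with $\varphi(0)=1$. Rescaled powers of $\sin s/s$ show that $c_\nu<\infty$. Bernstein's inequality, applied to the right of a maximum of $|\varphi|$, gives $c_\nu\ge2^{-2\nu-1}$. Applied to $s\varphi(s)$, it shows that $c_{1/2}=1$, with extremal function $\sin s/s$.

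**Theorem 3.1.** *For the threshold profile with $m=0$, fix $\alpha,M,\nu>0$ and $r\ge1$. Then*

$$\lim_{\varepsilon\to0}\ \big(r\tau_0\log(1/\varepsilon)\big)^{2\nu}E_r=c_\nu.$$

*Proof.* We first prove the lower bound. Take the least $k$ with $\sinh kh\ge4/\varepsilon$, so that $kh=L+O(1)$, and take $S$ from Lemma 2.4. By (3.1) and (3.2), $\tau(S)\le kh\tau_0$. Lemma 2.1 provides $\phi\in\mathcal R(B_S^r)$ with $\phi(0)=1$ and $\|\lambda^\nu\phi\|\le E_r$.

Put $t_*=r\tau_0L$, and suppose that $t_*^{2\nu}E_r\to c<\infty$ along a sequence of values of $\varepsilon$ tending to zero. Let $D=\|\phi\|\ge1$ and $\varphi_\varepsilon(s)=\phi(s^2/t_*^2)/D$. By (2.1) and (3.2),

$$|\varphi_\varepsilon(s)|\le e^{(1+o(1))|s|}$$

on compact subsets of $\mathbb C$. A subsequence therefore converges locally uniformly to an even entire function $\varphi$ of type at most one. Moreover,

$$s^{2\nu}|\varphi_\varepsilon(s)|\le(c+o(1))/D,\qquad0\le s\le t_*\sqrt M. \tag{3.4}$$

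On this interval $|\varphi_\varepsilon|$ attains the value one, and (3.4) keeps the points where it does so bounded. Hence $\varphi\not\equiv0$. By (3.4) again, $D$ stays bounded, and we may assume $D\to D_0$. The function $D_0\varphi$ competes in the definition of $c_\nu$, so $c\ge c_\nu$.

We turn to the upper bound. In defining $c_\nu$ it is enough to use functions

$$\varphi(s)=\int_0^1\psi(t)\cos ts\,dt,\qquad\int_0^1\psi(t)\,dt=1, \tag{3.5}$$

with $\psi$ real and continuous. To see this, first make a competitor real by symmetrization. Then replace it by $\varphi((1-\delta)s)\,(\sin(\delta s/2)/(\delta s/2))^2$ and apply the Paley–Wiener theorem. The supremum grows by a factor of at most $(1-\delta)^{-2\nu}$.

Fix such a $\varphi$, an integer $p>2\nu$, and $0<\delta<\frac12$. Take $S$ from Lemma 2.3 with $\Lambda=L^{2\nu+2}$. By (i) and the two-constants theorem, $B_S(x)\le(\Lambda\varepsilon)^{\omega(x)}$ for $-\alpha<x<0$. Hence $\tau(S)\ge(1-o(1))\tau_0L$. For small $\varepsilon$ we can therefore choose disjoint subsets $S_0,\dots,S_p$ of $S$ with

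$$\tau(S_0)=(1-2\delta)\tau_0L+O(1),\qquad\tau(S_j)=\delta\tau_0L/p+O(1)\quad(1\le j\le p).$$

Put

$$W=\prod_{j=1}^p\frac{1/B_{S_j}-B_{S_j}}{2\tau(S_j)\sqrt M\,w}.$$

The $j$th factor is even in $w$ and belongs to $\mathcal R(B_{S_j})$. On $[0,M]$ it equals $\sin\Theta_{S_j}/(\tau(S_j)\sqrt M|w|)$. Since $\Theta_{S_j}\le\tau(S_j)\sqrt M|w|$ and $\sqrt M|w|\ge\sqrt\lambda$,

$$W(0)=1,\qquad|W(\lambda)|\le\min\{1,C(L\sqrt\lambda)^{-p}\}, \tag{3.6}$$

with $C$ independent of $\varepsilon$.

For $0\le i\le|S_0|$, let $S^i$ consist of the first $i$ points of $S_0$, and define

$$\phi_{i,j}=W\cos(j\Theta_{S_0}+\Theta_{S^i}),\qquad-1\le j\le r-1.$$

The functions $\phi_{i,0}=WZ_{S^i}$, $\phi_{i,-1}=WZ_{S_0\setminus S^i}$ and $Z_{S_0}$ all belong to $\mathcal R(B_S)$, have norm at most one, and equal one at zero. Let $\phi$ be any of them. Since $K=O(L)$, Lemma 2.3(iii) lets us pass in one round from a point $x$ to a point $x^+$ with

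$$u-x^+=\phi(A)(u-x)+O(L^{-2\nu-1}\|u-x\|).$$

Starting from $x=0$, the first round thus produces points $x_{i,j}$, for $j=-1,0$ and all $i$, with

$$u-x_{i,j}=\phi_{i,j}(A)u+O(L^{-2\nu-1}). \tag{3.7}$$

In each later round take $\phi=Z_{S_0}$ and set $x_{i,j+1}=2x_{i,j}^+-x_{i,j-1}$. Since $\phi_{i,j+1}=2Z_{S_0}\phi_{i,j}-\phi_{i,j-1}$, after $r$ rounds (3.7) holds for all $j\le r-1$, uniformly in $i$.

Now put $t_*=r\tau(S_0)$. For $t\in[0,1]$ choose $i(t)$ and $j(t)\ge0$, piecewise constant in $t$, so that $j\tau(S_0)+\tau(S^i)=t\,t_*+O(1)$. Return the finite linear combination

$$\hat u=\int_0^1\psi(t)\,x_{i(t),j(t)}\,dt.$$

Its error is at most $\|\lambda^\nu R\|+O(L^{-2\nu-1})$, where $R=\int_0^1\psi(t)\phi_{i(t),j(t)}\,dt$.

Write $\lambda=s^2/t_*^2$. For bounded $s$, (3.3), (3.5) and (3.6) give $|R(\lambda)|\le|\varphi(s)|+o(1)$ uniformly. For all $0<s\le t_*\sqrt M$, (3.6) gives $s^{2\nu}|R(\lambda)|\le C's^{2\nu-p}$, which is small for large $s$. Therefore

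$$\limsup_{\varepsilon\to0}\ t_*^{2\nu}E_r\le\sup_{s\ge0}s^{2\nu}|\varphi(s)|.$$

Since $t_*\sim(1-2\delta)r\tau_0L$, it remains to let $\delta\to0$ and take the infimum over $\varphi$. ∎

## 4. Unbounded Operators

Let $T$ now be closed and densely defined, with closed range. Then $A$ is self-adjoint and $\sigma(A)\subset[m,\infty)$ for some $m>0$. We interpret the first equation in (1.1) as $y=g_\beta(T^*T)(u-x)$. Define $E_r$ with $M=\infty$ and $\nu=0$, and define $\Gamma$ with $\Omega=\mathbb C\setminus[m,\infty)$.

**Theorem 4.1.** *With these definitions, the inequalities of Theorem 2.1 hold for every profile. For the threshold profile,*

$$(\varepsilon/4)^{r\omega}\le E_r\le\left(\tfrac92\varepsilon^\omega\right)^r,\qquad\omega=\frac2\pi\arctan\sqrt{\frac m\alpha}.$$

*Proof.* The proof of Lemma 2.2 applies in $C[m,\infty]$, with $g_\beta(\infty)=1$, $w=\sqrt{m-z}$, and

$$G_\lambda=\frac\lambda{\lambda-z}\cdot\frac w{w_0}=\frac{\lambda}{w_0}\cdot\frac1{w+(\lambda-m)/w},\qquad G_\infty=\frac w{w_0}.$$

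This gives the upper bound.

The present class of problems contains those with finite $M$. For the lower bound it therefore suffices to show that, for any profile, the value at zero of a competitor $f(z)=\tilde f(\sqrt{m-z})$ can be approached by competitors for finite $M$. Fix $0<\theta<1$ and $n>0$, and put

$$f_M=\theta\,\tilde f(w_M)\frac n{n+w_M},\qquad w_M(z)=\sqrt{\frac{M(m-z)}{M-z}}.$$

Then $|f_M|\le1$ off $[m,M]$. Choose $\beta_*>0$ with $n/(n+\sqrt{m+\beta_*})<\varepsilon_0$. The function $w_M(-\beta)$ increases with $\beta$, and it tends to $\sqrt{m+\beta}$ uniformly on $[0,\beta_*]$ as $M\to\infty$.

Hence, for large $M$, we have $|f_M(-\beta)|\le\varepsilon_0$ when $\beta\ge\beta_*$, and $|f_M(-\beta)|\le\theta\varepsilon(\beta)+o(1)\le\varepsilon(\beta)$ on the rest of $F$. Finally, $f_M(0)\to\theta f(0)n/(n+\sqrt m)$, which can be made arbitrarily close to $f(0)$.

For the threshold profile, define $\vartheta$ up to sign by $\sin^2\vartheta=(z+\alpha)/(m+\alpha)$ and $|\operatorname{Re}\vartheta|<\pi/2$. The harmonic measure of $(-\infty,-\alpha]$ is $1-\frac2\pi|\operatorname{Re}\vartheta|$, which equals $\omega$ at zero. Thus $\Gamma(\varepsilon)\le\varepsilon^\omega$.

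Choose $t>0$ with $\cosh(t\pi/2)=2/\varepsilon$. Then $\cosh(t\vartheta)/\cosh(t\pi/2)$ competes in $\Gamma(\varepsilon/2)$, and its value at zero is at least $e^{-t\pi\omega/2}\ge(\varepsilon/4)^\omega$. ∎

## 5. Illustrations

The exponent $\omega$ is the fraction of the solver's digits that survives extrapolation. In Theorem 4.1 take $\alpha=3m$ and $\varepsilon=10^{-12}$, so that $\omega=1/3$. The minimax error for one round then lies between $6\cdot10^{-5}$ and $4.5\cdot10^{-4}$. Using more regularized solutions cannot improve on this.

We next compare the optimum with Richardson's formula, for the threshold profile with $\alpha\le M<\infty$. For Richardson's weights $a_i$ at any distinct parameters $\beta_i\ge\alpha$, equations (2.3) and (2.4) of [6] give

$$\phi(\lambda):=1-\sum a_ig_{\beta_i}(\lambda)=\prod\frac{\beta_i}{\lambda+\beta_i}.$$

When $u$ is an eigenvector with eigenvalue $M$, the solver can cause an error of at least $\varepsilon\|u\|\sum|a_i|g_{\beta_i}(M)$. So either the formula is worse than the output $0$, or $\sum|a_i|g_{\beta_i}(M)\le1/\varepsilon$.

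In the latter case, the inequality $|g_\beta(-\alpha/2)|\le2g_\beta(M)$ for $\beta\ge\alpha$ gives $\phi(-\alpha/2)\le3/\varepsilon$. Since $\log\phi$ is convex and vanishes at zero,

$$\phi(\lambda)\ge(\varepsilon/3)^{2\lambda/\alpha},\qquad\lambda\ge0.$$

For closed range, Richardson's worst-case error is therefore at least $(\varepsilon/3)^{2m/\alpha}$. The optimal exponent is of the larger order $\sqrt{m/\alpha}$ when $m/\alpha$ is small. For arbitrary range, the choice $\lambda=\alpha/\log(3/\varepsilon)$ gives an error of at least $e^{-2}(\alpha/\log(3/\varepsilon))^\nu$. The optimal order is $(\alpha/\log^2(1/\varepsilon))^\nu$.

Finally, consider a direct solver applied to a rank-deficient matrix, as in the numerical example of [6]. The usual model of its error is the unit roundoff times the condition number:

$$F=(0,\infty),\qquad\varepsilon(\beta)=\varepsilon_0(1+M/\beta). \tag{5.1}$$

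Put $\eta=\varepsilon_0M/m$. Balancing the truncation bound $(\beta/m)^{k+1}$ for $k$ Richardson extrapolations against the solver error gives the order $\eta^{(k+1)/(k+2)}$. The limit for all one-round methods is as follows.

**Corollary 5.1.** *For the profile (5.1), with $M\ge2m>0$, $\nu=0$ and $\eta\le e^{-7}$,*

$$\tfrac1{160}\,\eta\log^2(1/\eta)\le E_1\le25\,\eta\log^2(1/\eta).$$

*Proof.* Put $l=\log(1/\eta)$ and $\alpha=m/l^2$. Then $\eta\le\varepsilon(\alpha)\le2\eta l^2$, and $\varepsilon(\beta)\le\varepsilon(\alpha)$ for $\beta\ge\alpha$. Apply the two-constants theorem in the domain of Section 4, where $1-\omega\le1/l$. It gives

$$\Gamma(\varepsilon)\le\varepsilon(\alpha)^\omega\le2e\,\eta l^2.$$

For the other direction, form $\zeta$ and $C_k$ as in Section 2 with $\alpha=0$. Then $h\le\pi$. Take $k=\lfloor l/h\rfloor$, so that $l/2\le kh\le l$. Since $C_k(0)=1$, the function

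$$f(z)=\frac{\eta m}2\cdot\frac{C_k(z)-1}z$$

is analytic in $\Omega$. Its boundary values have modulus at most $\eta(\cosh kh+1)/2\le1$, and $|f(-\beta)|\le\eta m/\beta\le\varepsilon(\beta)$.

For $0<x<m$ we have

$$\int_0^xQ^{-1/2}dt\ge2\sqrt{\frac{x}{mM}},\qquad\int_0^mQ^{-1/2}dt\le\pi\sqrt{\frac2M}.$$

Hence $h-\zeta(x)\ge(h/\pi)\sqrt{2x/m}$. Using $\cosh t-1\ge t^2/2$ and letting $x\to0$, we obtain

$$\Gamma(\varepsilon)\ge f(0)\ge\frac{\eta(kh)^2}{2\pi^2}\ge\frac{\eta l^2}{8\pi^2}.$$

Theorem 2.1 now gives both bounds. ∎
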